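# THE INERTIA CONTROLLING MODIFIED CONJUGATE-GRADIENT METHOD CAN STAY AWAY FROM STATIONARITY ON ALMOST HALF OF ITS ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Griffin and Akrotirianakis proposed a modified conjugate-gradient line-search method and stated that its gradients tend to zero, as those of a trust-region method do. We show that this statement is false and determine what replaces it. For a twice continuously differentiable objective with a bounded level set, at most $K/2+O(\epsilon^{-2})$ of the first $K$ gradients have norm at least $\epsilon$. The fraction $1/2$ cannot be lowered. For small, geometrically decreasing forcing terms it is approached by coercive polynomials in five variables, from an open set of starting points and for every admissible choice of the Hessian modifications. For each prescribed forcing sequence tending to zero, we also construct a smooth function of two variables on which the method has a nonstationary accumulation point. On bounded level sets the gradients do tend to zero if the objective is analytic and the forcing terms are at least a positive multiple of $1/k$, or after either of two small changes to the method. All results assume exact arithmetic.

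**Key words.** unconstrained optimization, conjugate gradient method, line search, trust region methods, global convergence, counterexample

**AMS subject classifications.** 90C30, 90C26, 65K05, 49M15

## 1. Introduction

We study a line-search Newton method for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ has continuous second derivatives and need not be convex. At an iterate $x_k$, with gradient $g_k$ and Hessian $H_k$, the method uses the model

$$m_k(s)=g_k^Ts+\tfrac12 s^TH_ks. \tag{1.2}$$

Global convergence theorems for such methods come in two strengths:

$$\liminf_{k\to\infty}\|g_k\|=0, \tag{1.3}$$

$$\lim_{k\to\infty}\|g_k\|=0. \tag{1.4}$$

Only the second ensures that every accumulation point is stationary. Under standard assumptions, trust-region methods satisfy (1.4) when accepted steps must realize a fixed positive fraction of the predicted decrease [15, 17]. Yuan [18] showed that (1.4) can fail if any decrease is accepted.

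Line-search methods can handle indefiniteness by modifying $H_k$ along the Lanczos vectors. This approach goes back to O'Leary [16], Nash [14] and Arioli et al. [3], and was recently revisited in [2]. Zhou, Griffin and Akrotirianakis [19] control the modification by a parameter that is updated like an inverse trust-region radius. Their method, ICMCG, produces bounded directions that achieve a Cauchy decrease, and it accepts a step only if a quarter of the predicted decrease is realized. They present it as theoretically equivalent to a trust-region method. Their Theorem 3.7 gives (1.3). Their Lemma 3.8 asserts (1.4), and refers to the trust-region argument of [15] for the proof.

We determine how far their Theorem 3.7 can be improved.

- On a bounded level set, asymptotically at least half of the iterates are nearly stationary (Theorem 3.3).
- Lemma 3.8 of [19] is false for every forcing sequence that it allows, already for smooth functions of two variables (Theorem 4.1).
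- The fraction one half is optimal, even for polynomials, when the forcing terms are small and decrease geometrically (Theorem 4.2).
- Some restriction on the forcing terms is necessary in the polynomial example. For analytic $f$ with a bounded level set, forcing terms of size at least $c/k$ imply (1.4) (Theorem 3.4). Solving the Newton equations more accurately can therefore destroy (1.4).

Newton's method with a line search is known to fail in other examples [4, 10, 11, 12]. Polynomial examples for the BFGS method are due to Dai [6] and Mascarenhas [13], and [7] gives recent quasi-Newton examples. The methods in those papers lack the adaptive safeguard of ICMCG, and Yuan's example needs a zero acceptance threshold. Here the failure occurs with exact Hessians, an adaptive step bound and a positive threshold. It also persists on an open set of starting points.

We take from [6, 11, 13] the idea of interpolating a function along an orbit that repeats under a diagonal scaling. The main additions are a three-step block that makes the orbit attracting and an auxiliary variable that drives the safeguard parameter to zero. The counting argument in Theorem 3.3 is standard in complexity analysis [5].

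Section 2 states the algorithm, Section 3 proves the positive results, and Section 4 gives the examples. Section 5 concludes, and the appendix contains two lemmas used in the polynomial example.

### 1.1. Notation

Norms are Euclidean, and we omit the index $k$ within a single iteration. We write $f_k=f(x_k)$ and

$$\rho_k(s)=\frac{f(x_k+s)-f(x_k)}{m_k(s)}.$$

A function is *coercive* if it tends to $+\infty$ as $\|x\|\to\infty$.

### 1.2. Motivating the examples

Let $\tau\le1/4$ be a power of $1/2$, and take

$$g=\begin{pmatrix}2\tau\\1\end{pmatrix},\qquad H=\begin{pmatrix}2\tau^2&\tau\\ \tau&1\end{pmatrix}. \tag{1.5}$$

Then $H\succeq\frac12\tau^2I$, and the Newton direction is $s=-e_1/\tau$. If backtracking stops at $\tau s$, the iterate moves a unit distance while the model predicts a decrease of only $2\tau-\tau^2$.

The trust-region proof of (1.4) relies on the absence of such steps: a long accepted step from a point with a large gradient must reduce $f$ substantially. In ICMCG the direction achieves a Cauchy decrease, but the shortened step need not.

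Each such step doubles the safeguard parameter, and a large parameter excludes further ones. However, the parameter can be halved at almost no cost in $f$ where the gradient is small. One halving pays for one long step, which explains the fraction $1/2$.

## 2. Algorithm

We restate the method of [19] with its stopping tolerance set to zero, as is implicit in (1.3) and (1.4). The *forcing terms* $\eta_k$ lie in $(0,1)$. In [19] they form a prescribed sequence tending to zero.

**Algorithm 1 (outer iteration).** Choose $x_0$ and $\lambda_0>0$. While $g_k\ne0$:

1. Compute $s_k$ by Algorithm 2.
2. Let $\gamma_k$ be the first of $1,\frac12,\frac14,\dots$ with $\rho_k(\gamma_ks_k)\ge\frac14$. Set $x_{k+1}=x_k+\gamma_ks_k$.
3. If $\gamma_k<1$, set $\lambda_{k+1}=2\lambda_k$. If $\gamma_k=1$, $\rho_k(s_k)>\frac34$ and Algorithm 2 made a modification, set $\lambda_{k+1}=\lambda_k/2$. Otherwise set $\lambda_{k+1}=\lambda_k$.

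**Algorithm 2 (inner iteration).** Set $\sigma=\lambda\|g\|$, $\hat H=H$, $\hat s_0=0$, $r_0=g$ and $p_0=-g$. For $i=0,1,\dots$, while $\|r_i\|>\eta\|g\|$:

1. If $p_i^T\hat Hp_i\le\sigma\|p_i\|^2$, make a *modification*: add $\delta r_ir_i^T$ to $\hat H$, with any $\delta\ge0$ that gives $p_i^T\hat Hp_i\ge\sigma\|p_i\|^2$. Equality is required when $i=0$. When $i\geq1$, the choice $\delta=\infty$ is allowed and means that $\hat s_i$ is returned.
2. With $\alpha_i=\|r_i\|^2/p_i^T\hat Hp_i$, set
$$\hat s_{i+1}=\hat s_i+\alpha_ip_i,\qquad r_{i+1}=r_i+\alpha_i\hat Hp_i,\qquad p_{i+1}=-r_{i+1}+\frac{\|r_{i+1}\|^2}{\|r_i\|^2}p_i.$$

Return the last $\hat s_i$ as $s$.

The printed pseudocode in [19] has misprints in the residual recurrence and in the smallest admissible $\delta$. The version above is the one analyzed there; see its inequality (3.6).

A *run* is a sequence generated with any admissible choices of $\delta$. Adding a constant to $f$, or multiplying $f$ by a positive constant, leaves the runs unchanged. Replacing $f(x)$ by $f(cx)$ and $\lambda_0$ by $c\lambda_0$, with $c>0$, divides the iterates by $c$. In constructing examples we may therefore choose $\lambda_0$ freely and normalize any positive lower bound on the gradients to one.

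## 3. Convergence results

Throughout this section, $f\in C^2$, the set $\mathcal L=\{x:f(x)\le f(x_0)\}$ is bounded, and the run is infinite. Let $G$ bound $\|\nabla f\|$ on $\mathcal L$. Let $L\ge1$ bound $\|\nabla^2f\|$ on the set of points within distance one of the convex hull of $\mathcal L$.

We begin with the inner iteration. The identities below are classical [9], and the bound $n/\lambda$ is Theorem 3.3 of [19].

**Lemma 3.1.** *For each pass $i$ of Algorithm 2, put*

$$W_i=\sum_{j\le i}\|r_j\|^{-2},\qquad \bar r_i=W_i^{-1}\sum_{j\le i}\frac{r_j}{\|r_j\|^2}.$$

*There are at most $n$ passes, $\bar r_i$ is parallel to $p_i$, and*

$$\|\bar r_i\|^2=g^T\bar r_i=W_i^{-1},\qquad \hat s_{i+1}-\hat s_i=-\theta_i\bar r_i,\quad 0\le\theta_i\le1/\sigma, \tag{3.1}$$

*where $\theta_i=0$ if $\delta=\infty$. Every $\hat s_i$ has norm at most $n/\lambda$. The output satisfies*

$$-g^Ts\ge\frac{\|g\|^2}{\max\{\sigma,\|H\|\}},\qquad -g^Ts\ge\frac{\eta}{\sqrt n}\|g\|\|s\|, \tag{3.2}$$

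*and $m(\gamma s)\le\frac12\gamma g^Ts<0$ for $0<\gamma\le1$.*

*Proof.* A modification in pass $i$ does not change $\hat Hp_j$ for $j<i$, because $r_i^Tp_j=0$. The vectors are thus those of ordinary conjugate gradients applied to the last finite $\hat H$ [3]. In particular the residuals are orthogonal, there are at most $n$ passes, and $s^T\hat Hs=-g^Ts$.

The recurrence for $p_i$ gives $p_i=-\|r_i\|^2W_i\bar r_i$. Orthogonality now yields (3.1), with $\theta_i=\|p_i\|^2/p_i^T\hat Hp_i$. Each increment has length at most $\|g\|/\sigma=1/\lambda$.

We have $-g^Ts=\sum_i\theta_i\|\bar r_i\|^2$. The first term gives the first bound in (3.2). The loop test implies $\|\bar r_i\|\ge\eta\|g\|/\sqrt n$, which gives the second. The last assertion follows from $s^THs\le s^T\hat Hs=-g^Ts$. ∎

Since $g_k^Ts_k<0$, the line search terminates, and

$$f_k-f_{k+1}\ge-\tfrac18\gamma_kg_k^Ts_k>0. \tag{3.3}$$

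**Lemma 3.2.** *There is a constant $\Sigma\ge L$, depending only on $f$, $x_0$ and $\lambda_0$, such that $\sigma_k=\lambda_k\|g_k\|\le\Sigma$ for all $k$.*

*Proof.* Put $\bar\sigma=\max\{nG,16n^2L\}$. If $\sigma_k\ge\bar\sigma$, the first pass makes a modification, and $\|s_k\|\le n\|g_k\|/\sigma_k\le1$. Taylor's theorem and Lemma 3.1 give

$$|\rho_k(s_k)-1|\le\frac{L\|s_k\|^2}{\|g_k\|^2/(2\sigma_k)}\le\frac{2n^2L}{\sigma_k}\le\frac18,$$

so $\lambda_k$ is halved. At every iteration $\|g_{k+1}\|\le\|g_k\|+nL/\lambda_k$, and hence

$$\sigma_{k+1}\le\frac{\lambda_{k+1}}{\lambda_k}(\sigma_k+nL).$$

Thus $\sigma_{k+1}\le\sigma_k$ if $\sigma_k\ge\bar\sigma$, and $\sigma_{k+1}\le4\bar\sigma$ otherwise. Take $\Sigma=\max\{\sigma_0,4\bar\sigma\}$. ∎

We can now strengthen (1.3).

**Theorem 3.3.** *Let $f\in C^2$ and let $\mathcal L$ be bounded. There is a constant $C$, depending only on $f$, $x_0$ and $\lambda_0$, such that for all forcing terms in $(0,1)$, all $\epsilon\in(0,1]$ and all $K$,*

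$$\#\{k<K:\|g_k\|\ge\epsilon\}\le K/2+C\epsilon^{-2}.$$

*Proof.* By (3.2), (3.3) and Lemma 3.2,

$$f_k-f_{k+1}\ge\|g_k\|^2/(8\Sigma)\qquad\text{if }\gamma_k=1. \tag{3.4}$$

So at most $8\Sigma(f_0-\min f)\epsilon^{-2}$ iterations have both $\gamma_k=1$ and $\|g_k\|\ge\epsilon$.

Let $B_k$ count the indices $j<k$ with $\gamma_j<1$. The update rule gives $\lambda_k\ge\lambda_02^{B_k-(k-B_k)}$, so Lemma 3.2 implies

$$B_k\le\frac k2+\frac12\log_2\frac{\Sigma}{\lambda_0\|g_k\|}. \tag{3.5}$$

Apply (3.5) at the last $k<K$ with $\|g_k\|\ge\epsilon$. Adding the two counts, and one for $k$ itself, proves the bound. ∎

The stronger conclusion (1.4) needs a further hypothesis.

**Theorem 3.4.** *Let $f\in C^2$ and let $\mathcal L$ be bounded. Then $\|g_k\|\to0$ in each of the following cases.*

1. *$n=1$.*
2. *For every $\epsilon>0$, the terms $\eta_k$ are bounded away from zero on $\{k:\|g_k\|\ge\epsilon\}$. An example is $\eta_k=\min\{\frac12,\|g_k\|^{1/2}\}$.*
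3. *Halving is replaced by $\lambda_{k+1}=\max\{\lambda_{\min},\lambda_k/2\}$, where $0<\lambda_{\min}\le\lambda_0$.*
4. *$f$ is real analytic and $\eta_k\ge c/(k+1)$ for some $c>0$.*

*Proof.* In case 3, Lemma 3.2 and Theorem 3.3 remain valid with the same proofs if we also require $\Sigma\ge\lambda_{\min}G$. So (1.3) holds in all four cases. As in the trust-region argument [17], it suffices to prove that, for every $\epsilon>0$,

$$\sum_{k:\|g_k\|\ge\epsilon}\|x_{k+1}-x_k\|<\infty. \tag{3.6}$$

Indeed, each passage from $\|g_k\|\ge2\epsilon$ to $\|g_l\|<\epsilon$ contributes at least $\epsilon/L$ to this sum.

In cases 1–3, the quotient $-g_k^Ts_k/\|s_k\|$ is bounded away from zero when $\|g_k\|\ge\epsilon$. This is immediate in case 1 and follows from (3.2) in case 2. In case 3 the quotient is at least $\epsilon^2\lambda_{\min}/(n\Sigma)$. Thus (3.3) gives (3.6).

In case 4, put $E_k=f_k-\lim_jf_j>0$. The Łojasiewicz inequality (see [1]) states that near each point $\bar x$ there are $c'>0$ and $\nu<1$ with $\|\nabla f(x)\|\ge c'|f(x)-f(\bar x)|^\nu$. By compactness, $\|g_k\|\ge c_1E_k^\nu$ for all $k$, with some $c_1>0$ and $\nu\in(\frac12,1)$.

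By (3.4) and the convexity of $E\mapsto E^{1-2\nu}$, each iteration with $\gamma_k=1$ increases $E_k^{1-2\nu}$ by at least a fixed positive amount. The other iterations do not decrease it. If $\|g_k\|\ge2^{-k/2}$, then (3.5) shows that at least $k/4-O(1)$ earlier iterations have $\gamma_j=1$. Otherwise $E_k$ is exponentially small. In both cases $E_k=O(k^{-1/(2\nu-1)})$, so

$$\sum_k(k+1)(f_k-f_{k+1})=\sum_kE_k<\infty.$$

Together with (3.2), (3.3) and $\eta_k\ge c/(k+1)$, this gives (3.6). ∎

## 4. Examples

### 4.1. Failure for every forcing sequence

**Theorem 4.1.** *Let $\lambda_0>0$, and let $\eta_k\in(0,1)$ be a prescribed sequence tending to zero. There are a coercive $f\in C^\infty(\mathbb R^2)$ with bounded Hessian and a nonempty open set $\Omega$ such that every run starting in $\Omega$ is infinite and has $\|g_k\|\ge1$ infinitely often.*

*Proof.* We may take $\lambda_0=1/4$. Write $x=(\xi,y)$. Choose a smooth function $\bar f$ that

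- vanishes on the disc of radius $1/4$ about the origin,
- equals $y+y^2/2$ on the disc of radius $1/4$ about $e_1$,
- is at least one on the ray $\{(\xi,0):\xi\le-1/2\}$, and
- equals $\|x\|^2$ outside a large disc.

For $j\ge1$ put

$$a_j=(2^{-j-2},0),\qquad b_j=a_{j+1}+e_1,\qquad R_j=2^{-j-5},\qquad\tau_j=4^{-j^2}.$$

The discs of radius $R_j$ about the points $a_j$ and $b_j$ are pairwise disjoint. Let $\chi$ be a smooth cutoff supported in the unit disc and equal to one on the disc of radius $1/2$. Define

$$f=\bar f+\sum_{j\ge1}\left[3\tau_j\,\chi\Big(\frac{x-a_j}{R_j}\Big)+Q_j(x-b_j)\,\chi\Big(\frac{x-b_j}{R_j}\Big)+\epsilon_j\varphi_j\right],$$

where $Q_j(\xi,y)=2\tau_j+2\tau_j\xi+\tau_j^2\xi^2+\tau_j\xi y$.

The smooth function $\varphi_j$, chosen below, is supported in the open disc $A_j$ of radius $R_j/2$ about $a_j$. After choosing it, we take $0<\epsilon_j\le\tau_j/4$ with $\|\epsilon_j\varphi_j\|_{C^j}\le\tau_j/2$. The series then converges in every $C^r$ norm, so $f$ is smooth and coercive, with bounded Hessian.

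*The step from $b_j$.* Here $f=2\tau_j$, and the derivatives are (1.5) with $\tau=\tau_j$. In particular $1\le\|g\|\le2$. Since $g$ is not an eigenvector of $H$, the relative residual after one ordinary conjugate-gradient step is a number $\omega_j'>0$.

Suppose that $\lambda\le\tau_j^2/8$ and $\eta<\omega'_j$. Then there is no modification, and $s=-e_1/\tau_j$. Trial steps of length at least two land where $f\ge1$ and are rejected. The step of length one lands at $a_{j+1}$, where $f\le4\tau_{j+1}\le\tau_j$. Its ratio is at least $1/2$, so it is accepted. The doubled parameter is still at most $1/4$.

*Two local quadratics.* On $A_j$ we have $f=3\tau_j+\epsilon_j\varphi_j$, so the method behaves there as it does on $\varphi_j$. Let $\lambda\le1/4$, and consider a point $c$ and a target $c'\neq c$ with $\ell=\|c'-c\|\le3/2$.

At a *waiting point* $c$ we use $\frac12\|x-c'\|^2$. From any $x$ near $c$ we have $H=I$ and $\sigma<1$. Algorithm 2 returns $c'-x$ without a modification.

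At a *halving point* $c$, write $x=c+\mu_1e+\mu_2e^\perp$, where $e=(c'-c)/\ell$, and use

$$-\ell\mu_1+\tfrac12\mu_1^2+\omega\mu_1\mu_2,\qquad \eta<\omega\le1.$$

From $c$, the first pass is unmodified and gives $\hat s_1=c'-c$ and $\|r_1\|=\omega\ell$. A second pass follows. Since $p_1$ is $H$-conjugate to $p_0$ and $\det H<0$, it has negative curvature and causes a modification. By (3.1), the step ends within $\omega/\lambda$ of $c'$, whatever $\delta$ is chosen.

*The choice of $\varphi_j$.* Suppose inductively that all runs reach $a_j$ at the same iteration $k_j$, with the same $\lambda\le1/4$. For $j=1$ we start near $a_1$, with $k_1=0$. Make the following choices in order.

1. Choose $h$ with $2^{-h}\lambda\le\tau_j^2/8$, and $h\geq1$.
2. Choose disjoint closed discs in $A_j\setminus\{a_j\}$ with a common radius $R$ and centers $c_1,\dots,c_{2h}$. Put $c_{2h+1}=b_j$ and $\omega=2^{-h}\lambda R$.
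3. Choose $N\ge1$ such that $\eta_k<\min\{\omega,\omega_j'\}$ for all $k\ge k_j+N$.
4. Choose $N$ further small closed discs in $A_j$, disjoint from each other and from the previous ones, with centers $c_{1-N}=a_j,\dots,c_0$.

Make $c_1,c_3,\dots,c_{2h-1}$ halving points and the other centers waiting points. The target of $c_i$ is $c_{i+1}$. On the disc about $c_i$, let $\varphi_j$ equal the corresponding quadratic minus $10i$, and extend it smoothly.

On these discs the quadratics and the predicted decreases are at most two in absolute value. Each step between consecutive discs therefore decreases $\varphi_j$ by at least six and has $\rho>3/4$. A step from a halving point halves $\lambda$ and lands within $R/2$ of its target. The following waiting step removes this displacement exactly.

The final step, to $b_j$, decreases $f$ by at least $\tau_j/2$ and predicts at most $2\epsilon_j$. So every run reaches $b_j$ with $\lambda\le\tau_j^2/8$ and $\eta<\omega_j'$, which completes the induction. A small disc about the waiting point $a_1$ serves as $\Omega$. ∎

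When $\eta_k<1/4$, this example satisfies every hypothesis of Lemma 3.8 in [19].

### 4.2. The fraction one half is optimal for polynomials

**Theorem 4.2.** *Let $\lambda_0>0$ and $\vartheta\in(0,1)$. Let $J\ge3$ be an integer such that $P=2J+11$ satisfies $\vartheta^P\le2^{-41}$. There are a coercive polynomial $f$ on $\mathbb R^5$, a number $\bar\eta\in(0,1)$ and a nonempty open set $\Omega$ with the following property. If $0<\eta_k\le\bar\eta\vartheta^k$, then every run starting in $\Omega$ is infinite, each subsequence $(x_{jP+i})_{j\ge0}$ converges, and $\|g_k\|\ge1$ for all $k$ in $J$ of the $P$ residue classes modulo $P$.*

Since $J/P\to1/2$ as $J\to\infty$, the coefficient of $K$ in Theorem 3.3 cannot be reduced.

*Proof.* Write $x=(u,w)$ with $u=(\xi,z,v,y)$, and let

$$D_t=\operatorname{diag}(1,t,t^2,t^4).$$

A polynomial $\phi(u)$ has *weight* $p$ if $\phi(D_tu)=t^p\phi(u)$. We construct *stations* $U_i=(X_i,Z_i,V_i,Y_i)$, for $0\le i\le P$, with $Z_i>0$ and $U_P=D_{1/2}U_0$. The run will pass near $D_tU_0,\dots,D_tU_{P-1}$ and then repeat with $t/2$ in place of $t$.

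**Step 1. Two kinds of station.** Station $i<P$ carries a polynomial $\phi_i$ of weight 4, with $\phi_i(U_i)=Y_i$, and a polynomial $\psi_i$ of weight 8. We describe the Newton step $\tilde s$ of $\phi_i+t^4\psi_i$ at points $U$ near $U_i$, as $t\to0$.

At a *steep* station, $\phi_i=y$ and $\nabla^2\psi_i(U_i)\succ0$. With $e_y$ the unit vector along $y$,

$$U+t^4\tilde s=\Phi_i(U)+O(t^4),\qquad \Phi_i(U)=U-\nabla^2\psi_i(U)^{-1}e_y. \tag{4.1}$$

By Lemma 6.1, we can choose $\psi_i$ so that $\Phi_i(U_i)$ is any prescribed point whose last coordinate is below $Y_i$.

At a *flat* station, $\phi_i$ depends only on $(z,v)$ and has a positive definite $2\times2$ Hessian at $(Z_i,V_i)$. We take

$$\psi_i=z^8q_i(\xi)+\tfrac12(y-\kappa_iz^4)^2,$$

where $q_i$ is a polynomial with $q_i''(X_i)=1$. Divide the $\xi$ and $y$ rows of the Newton equations by $t^4$. The limiting system is block triangular and nonsingular, so

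$$U+\tilde s=\Phi_i(U)+O(t^4). \tag{4.2}$$

Here $\Phi_i$ acts on $(z,v)$ by the Newton map of $\phi_i$. If that map sends $z$ to $(1+\zeta)z$, the remaining two rows give

$$\xi\mapsto\xi-(1+8\zeta)\frac{q_i'(\xi)}{q_i''(\xi)},\qquad y\mapsto(1+4\zeta)\kappa_iz^4. \tag{4.3}$$

If $\zeta\notin\{-1/8,-1/4\}$ at $U_i$, then $q_i'(X_i)$ and $\kappa_i$ can be chosen to reach any prescribed $X_{i+1}$ and $Y_{i+1}$.

At either kind of station, $\nabla^2(\phi_i+t^4\psi_i)\succeq ct^4I$ near $U_i$, for some $c>0$ and small $t$. At a flat station this holds because the Schur complement of the $(z,v)$ block is $t^4\operatorname{diag}(z^8q_i'',1)+O(t^8)$.

**Step 2. An attracting cycle.** Set $X_i=3^{-i}$ for $i<P$, and

$$U_0=(1,1,0,1),\qquad U_P=(1,\tfrac12,0,\tfrac1{16}).$$

Fix levels $Y_1=\frac12$, $Y_2=\frac14$ and $Y_3=\frac18>Y_4>\dots>Y_P$. We arrange $\Phi_i(U_i)=U_{i+1}$ for every $i<P$. With $d_i=U_{i+1}-U_i$, let

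$$\pi_i=-\nabla\phi_i(U_i)^Td_i-\tfrac12d_i^T\nabla^2\phi_i(U_i)d_i.$$

*Reset stations, $i=0,2$.* These are flat, with $V_i=0$ and $\phi_i=Y_i(z/Z_i)^4+v^2$. Then $\zeta=-1/3$, $\pi_i=\frac23Y_i$, and

$$\Phi_i(\xi,z,v,y)=\Big(\xi+\frac{5q_i'(\xi)}{3q_i''(\xi)},\ \frac23z,\ 0,\ -\frac13\kappa_iz^4\Big).$$

Since $q_i'(X_i)\ne0$, we can impose $q_i'(X_i)q_i'''(X_i)=8/5$. This makes the derivative of the first component vanish at $X_i$.

*Steep stations, $i=1,3$ and $J+13\le i<P$.* There are $J$ of these, and $\pi_i=Y_i-Y_{i+1}$ for each. Station 1 sends $(Z_1,V_1)=(\frac23,0)$ to $(Z_2,V_2)=(\frac89,0)$. Station 3 sends $(\frac{16}{27},0)$ to $(Z_4,V_4)=(1,1)$. The remaining steep stations leave $(Z_i,V_i)$ unchanged, except for the last, which maps to $U_P$.

*Halving stations, $4\le i\le J+12$.* These $J+9$ stations are flat, with $\phi_i=Y_i\,\phi(z/Z_i,v/V_i)$, where

$$\phi(z,v)=z^4-Mz^2(v-z^2)+\tfrac12M^3(v-z^2)^2.$$

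Up to terms of third and higher order in $(a,b)$,

$$\phi(1+a,1+2a+b)=1+4a-Mb+(6+M)a^2-2Mab+\tfrac12M^3b^2.$$

For large $M$ this quadratic is strictly convex. Its minimizer has $a\sim-2/M$ and $b\sim1/M^2$, and its decrease is asymptotic to $9/(2M)$. Fix $M$ so large that, at every halving station, $Z_{i+1}$ and $V_{i+1}$ are positive and

$$|\zeta|\le1/80,\qquad 0<\pi_i\le Y_i-Y_{i+1}. \tag{4.4}$$

We claim that the derivative of the whole cycle vanishes:

$$(\Phi_{P-1}\circ\dots\circ\Phi_0)'(U_0)=0. \tag{4.5}$$

At a reset station, $\Phi_i'(U_i)$ annihilates every vector with zero $z$ component. Its range is spanned by $(0,Z_{i+1},0,4Y_{i+1})$, the tangent at $\tau=1$ to the curve $\tau\mapsto D_\tau U_{i+1}$. Because $\psi_1$ has weight 8,

$$\Phi_1(D_\tau U_1)=D_\tau(U_1+\tau^{-4}d_1).$$

The $z$ component is $\frac23\tau+\frac29\tau^{-3}$, whose derivative vanishes at $\tau=1$. Thus $\Phi_2'(U_2)\Phi_1'(U_1)\Phi_0'(U_0)=0$, proving (4.5).

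**Step 3. The polynomial.** Put

$$F_i=\phi_i+\psi_i+\begin{cases}wz^{40}&\text{at halving stations},\\ w^2/2&\text{at the other stations}.\end{cases}$$

Hermite interpolation in $\xi$ gives a polynomial $F$ such that $F-F_i$ is divisible by $(\xi-X_i)^{60}$ for each $i<P$. Choose an integer $S$ with $2S>\max\{60,\deg F\}$, and define

$$f=F+(z^2+v^2+y^2+w^2)^S+A\prod_{i<P}(\xi-X_i)^{2S}.$$

For $A=1$ this polynomial is coercive, and hence bounded below. Increasing $A$, we obtain a coercive polynomial with

$$f\ge1\qquad\text{whenever }\xi\notin(0,3/2). \tag{4.6}$$

From now on $f$ is fixed. All implied constants are independent of $t$ and of the choices of $\delta$.

**Step 4. The inner iteration.** Let $t$ be a sufficiently small power of $1/2$. Consider an iterate $x=(D_tU,w)$ with

$$U=U_i+O(t),\qquad w=O(t^4),\qquad 2^{-P}t^9\le\lambda\le2^Pt^9,\qquad\eta\le t^{41}. \tag{4.7}$$

At $x$, the function $f-F_i$ and its first two derivatives are $O(t^{58})$. So the gradient and Hessian of $U\mapsto t^{-4}f(D_tU,w)$ differ from those of $\phi_i+t^4\psi_i$ by $O(t^{40})$. Its Newton step, again denoted by $\tilde s$, therefore satisfies (4.1) or (4.2).

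Let $g_u$ and $H_{uu}$ be the gradient and Hessian of $f$ in the variables $u$. Then

$$-H_{uu}^{-1}g_u=D_t\tilde s,\qquad H_{uu}\succeq ct^8I.$$

Also $\sigma=O(t^9)$, and $\|s\|=O(t^{-9})$ by Lemma 3.1.

At a reset or steep station, $H=\operatorname{diag}(H_{uu},1)+O(t^{58})\succ\sigma I$. No modification occurs, and $\|Hs+g\|=O(t^{41})$. Hence

$$H_{uu}s_u+g_u=O(t^{41}),\qquad s_w=-w+O(t^{41}). \tag{4.8}$$

At a halving station, the last column of $H$ is $O(t^{39})$ and $g_w=O(t^{40})$. We first show that a modification must occur. Otherwise $\|Hs+g\|=O(t^{41})$, which gives $H_{uu}s_u+g_u=O(t^{30})$. Then $s_z=z(\zeta+O(t))$, where $z=t(Z_i+O(t))$. The last entry of $Hs+g$ would be

$$z^{40}+40z^{39}s_z+O(t^{49})=z^{40}\big(1+40\zeta+O(t)\big).$$

By (4.4) this has exact order $t^{40}$, a contradiction.

Since $\partial_v\phi_i(U_i)=-MY_i/V_i\ne0$, we have $\|g\|\ge ct^2$ and $\sigma\ge c't^{11}$ for positive constants $c,c'$. Lemma 6.2 therefore applies, with $\varepsilon=O(t^{30})$, and gives

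$$H_{uu}s_u+g_u=O(t^{19}),\qquad s_w=O(t^{19}). \tag{4.9}$$

In all cases, $\|H_{uu}^{-1}\|=O(t^{-8})$ and $\|D_t^{-1}\|=t^{-4}$ now imply

$$D_t^{-1}s_u=\tilde s+O(t^7). \tag{4.10}$$

**Step 5. The line search.** Put $\gamma=t^4$ at a steep station and $\gamma=1$ at a flat one. By (4.1), (4.2) and (4.10),

$$x+\gamma s=(D_tU^+,w^+),\qquad U^+=\Phi_i(U)+O(t^4),\qquad w^+=O(t^4). \tag{4.11}$$

At a steep station, every earlier trial has step size at least $2t^4$. If $i<P-1$, its $\xi$ coordinate is at most $2X_{i+1}-X_i+O(t)<0$. If $i=P-1$, that coordinate is at least $2-X_i-O(t)>3/2$. Since $f(x)=O(t^4)$ and the model value is negative, (4.6) shows that all these trials are rejected.

For the step (4.11), the actual decrease is $t^4(Y_i-Y_{i+1}+O(t))$. This includes the last station, because $\phi_0(U_P)=1/16=Y_P$. The predicted decrease is $t^4(\pi_i+O(t))$. Hence the step is accepted, with the following outcomes.

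| Station | Number per cycle | $\gamma$ | Limit of $\rho$ | Modification | Effect on $\lambda$ |
|---|---|---|---|---|---|
| reset | $2$ | $1$ | $3/4$ | no | unchanged |
| steep | $J$ | $t^4$ | $1$ | no | doubled |
| halving | $J+9$ | $1$ | at least $1$ | yes | halved |

**Step 6. Induction over cycles.** Suppose that a cycle starts with

$$\|D_t^{-1}u-U_0\|<t,\qquad|w|<t^4,\qquad\lambda=t^9, \tag{4.12}$$

and that $\eta_k\le t^{41}$ for the next $P$ iterations. Steps 4 and 5 show successively that (4.7) holds at each station. By (4.5) and (4.11), the cycle ends with

$$D_t^{-1}u=U_P+O(t^2),\qquad\text{that is,}\qquad D_{t/2}^{-1}u=U_0+O(t^2).$$

By (4.8), station 0 reduces $w$ to $O(t^{41})$. By (4.8) and (4.9), each later station increases $|w|$ by at most $O(t^{19})$. The final parameter is $2^{J-(J+9)}t^9=(t/2)^9$. Thus there is a power $t_0$ of $1/2$ such that, for $t\le t_0$, the cycle ends in the state (4.12) with $t/2$ in place of $t$.

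Take $\lambda_0=t_0^9$ and $\bar\eta=t_0^{41}$, and let $\Omega$ be the open set defined by the first two conditions of (4.12) with $t=t_0$. In cycle $j$ we have $t=2^{-j}t_0$ and $\eta_k\le\bar\eta\vartheta^{jP}\le t^{41}$, so the induction continues indefinitely.

It follows that $x_{jP+i}\to(X_i,0,0,0,0)$. At each steep station, $\partial_yf=1+O(t^4)\ge1/2$. The rescalings of Section 2 give the prescribed $\lambda_0$ and the bound $\|g_k\|\ge1$. ∎

## 5. Conclusions and future work

ICMCG has a strictly weaker global guarantee than a trust-region method with a positive acceptance threshold. On a bounded level set, asymptotically at least half of its iterates are nearly stationary, and no larger fraction can be guaranteed, even for polynomials. A lower bound on $\lambda_k$, or forcing terms tied to the gradient norm, restores (1.4).

The examples do not contradict finite termination with a positive gradient tolerance. Their stationary accumulation points have singular Hessians, so they also do not contradict the local convergence statement in Theorem 3.12 of [19], although its printed proof invokes Lemma 3.8.

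We leave open whether (1.4) can fail for an analytic objective when $\eta_k$ decreases like $k^{-p}$ with $p>1$. We also do not know the least dimension of a polynomial example, which lies between two and five.

## 6. Appendix

The first lemma supplies the steep stations.

**Lemma 6.1.** *Let $U=(X,Z,V,Y)$ with $Z>0$, and let $d\in\mathbb R^4$ have $d_y<0$. There is a polynomial $\psi$ of weight 8 with $\nabla^2\psi(U)\succ0$ and $\nabla^2\psi(U)d=-e_y$.*

*Proof.* The matrix

$$B=I-\frac{dd^T}{\|d\|^2}+\frac{e_ye_y^T}{|d_y|}$$

is positive definite and satisfies $Bd=-e_y$. Consider $\psi=z^8K(\xi,v/z^2,y/z^4)$, where $K$ is a polynomial of degree at most two. These functions are polynomials of weight 8, and they form a space of dimension ten.

Suppose that $\nabla^2\psi(U)=0$. Each first derivative of $\psi$ has positive weight, so Euler's identity gives $\nabla\psi(U)=0$, and then $\psi(U)=0$. Restricting to $z=Z$ shows that $K$ and its first two derivatives vanish at a point, so $K=0$.

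The map $\psi\mapsto\nabla^2\psi(U)$ is therefore a bijection onto the ten-dimensional space of symmetric $4\times4$ matrices. In particular it attains $B$. ∎

The second lemma shows that a nearly inactive variable can cause a modification while barely changing the step.

**Lemma 6.2.** *Suppose that the leading $(n-1)\times(n-1)$ block of $H$ is at least $4\sigma I$, and that the last column $h$ of $H$ satisfies $\|h\|\le\sigma$. Put $\varepsilon=|e_n^Tg|+n\|h\|/\lambda$. If Algorithm 2 makes a modification, then for all admissible choices of $\delta$,*

$$|e_n^Ts|\le3n^{3/2}\frac{\varepsilon}{\sigma},\qquad\|Hs+g\|\le2n^{3/2}\Big(1+\frac{\|H\|}{\sigma}\Big)\varepsilon.$$

*Proof.* Let $j$ be the first pass with a modification. For $i\le j$ we have $r_i=g+H\hat s_i$ and $\|\hat s_i\|\le n/\lambda$. So the last entries of $r_i$ and of the convex combination $\bar r_i$ are at most $\varepsilon$ in absolute value.

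Write $p_j/\|p_j\|=(q,\beta)$ with $\beta\in\mathbb R$. The modification test gives

$$\sigma\ge4\sigma\|q\|^2-2\|h\|,$$

so $|\beta|\ge1/2$. Since $\bar r_j$ is parallel to $p_j$, it follows that $\|\bar r_j\|\le2\varepsilon$. By (3.1), some $i\le j$ has $\|r_i\|\le2\sqrt n\,\varepsilon$.

For all passes $l\ge i$ we have $\|\bar r_l\|\le\|r_i\|$. Summing the increments in (3.1) gives

$$\|s-\hat s_i\|\le2n^{3/2}\varepsilon/\sigma,\qquad|e_n^T\hat s_i|\le n\varepsilon/\sigma.$$

Both assertions follow, the second because $Hs+g=r_i+H(s-\hat s_i)$. ∎

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547. The inequality used here is due to Łojasiewicz [8].

[2] A. Ansari-Önnestam, A. Forsgren, and P. E. Gill, *On modified Newton methods for unconstrained optimization based on Lanczos tridiagonalization*, arXiv:2610.31110, 2026.

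[3] M. Arioli, T. F. Chan, I. S. Duff, N. I. M. Gould, and J. K. Reid, *Computing a search direction for large-scale linearly-constrained nonlinear optimization calculations*, tech. report, 1993.

[4] R. H. Byrd, M. Marazzi, and J. Nocedal, *On the convergence of Newton iterations to non-stationary points*, Math. Program., 99 (2004), pp. 127–148.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM, Philadelphia, 2022.

[6] Y.-H. Dai, *A perfect example for the BFGS method*, Math. Program., 138 (2013), pp. 501–530.

[7] R. Diao, *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants*, arXiv:2609.09686, 2026.

[8] S. Łojasiewicz, *Ensembles semi-analytiques*, IHES lecture notes, 1965.

[9] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

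[10] F. Jarre and Ph. L. Toint, *Simple examples for the failure of Newton's method with line search for strictly convex minimization*, Math. Program., 158 (2016), pp. 23–34.

[11] W. F. Mascarenhas, *On the divergence of line search methods*, Comput. Appl. Math., 26 (2007), pp. 129–169.

[12] W. F. Mascarenhas, *Newton's iterates can converge to non-stationary points*, Math. Program., 112 (2008), pp. 327–334.

[13] W. F. Mascarenhas, *The divergence of the BFGS and Gauss Newton methods*, Math. Program., 147 (2014), pp. 253–276.

[14] S. G. Nash, *Newton-type minimization via the Lanczos method*, SIAM J. Numer. Anal., 21 (1984), pp. 770–788.

[15] J. Nocedal and S. J. Wright, *Numerical Optimization*, Springer, New York, 1999.

[16] D. P. O'Leary, *A discrete Newton algorithm for minimizing a function of many variables*, Math. Program., 23 (1982), pp. 20–33.

[17] G. A. Shultz, R. B. Schnabel, and R. H. Byrd, *A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties*, SIAM J. Numer. Anal., 22 (1985), pp. 47–67.

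[18] Y. Yuan, *An example of non-convergence of trust region algorithms*, in Advances in Nonlinear Programming, Kluwer, Dordrecht, 1998, pp. 205–215.

[19] W. Zhou, J. D. Griffin, and I. G. Akrotirianakis, *A globally convergent modified conjugate-gradient line-search algorithm with inertia controlling*, Technical Report 2009-01, SAS Institute Inc., Cary, NC, 2009.
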